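# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR POPULATION MODEL-BASED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population model-based optimization searches for a global maximum by reweighting a mixture of sampling distributions. The main theorem of Chen and Zhou (2013a) asserts, under five assumptions, that the expected objective value in the idealized recursion tends to the optimum. We show that this theorem is false as printed, and give a short proof of a sharp replacement. Under the first four assumptions the expected value has a limit, and the limit is optimal if and only if the sampling probabilities of every near-optimal level set have a divergent sum. The proof telescopes one covariance identity. The original conclusion follows if the fifth assumption bounds relative instead of absolute error, or if the positivity assumption is suitably strengthened. We also prove convergence for summable perturbations that allow arbitrarily small steps, under the first three assumptions and a support and identifiability condition on the optimal parameter.

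## 1 INTRODUCTION

We study the maximization of a bounded function that need not be smooth or concave. Model-based methods approach this problem by sampling from a distribution on the solution space and shifting that distribution toward the better samples. The cross-entropy method (Rubinstein and Kroese 2004), model reference adaptive search (Hu et al. 2007), and the filtering approach of Zhou et al. (2014) are of this kind. Population model-based optimization (PMO), introduced by Chen and Zhou (2013a), maintains a posterior over a whole family of sampling distributions. It alternates a Bayes update with a perturbation or a projection of that posterior.

Convergence arguments in this area typically have two stages, as in Hu et al. (2007) and Zhou et al. (2014). One first shows that an expected performance is monotone. One then shows that a suboptimal limit would make the densities blow up on a set of positive measure. Zhang et al. (2017) also treat the unperturbed Bayes recursion. For PMO, Theorem 1 of Chen and Zhou (2013a) asserts convergence when the effect of the perturbation or projection is small in an additive sense. Its proof is deferred to a working paper (Chen and Zhou 2013b). We have not had access to that paper or to the journal article (Chen and Zhou 2015), so our comparisons concern the statements printed in the conference paper.

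That theorem cannot be proved at its printed strength, because it is false. Our contributions are:

1. A short proof of a necessary and sufficient condition for its conclusion under its first four assumptions. This covers every instance in which the printed theorem is correct.
2. Two sufficient conditions, each obtained by modifying one of the printed assumptions.
3. A direct proof of the companion theorem on perturbations, with a support and identifiability condition in place of its smoothness assumptions.
4. Counterexamples to both theorems as printed.

The simplification is to keep the size of the gain from each Bayes update, where a monotonicity argument keeps only its sign. The gains have a finite sum, and each of them eventually dominates a fixed multiple of the probability of sampling above any given level that exceeds the limit. One calculation therefore both produces the limit and identifies it.

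The ingredients are classical. The formula for the gain is the covariance identity of Price (1970), and its sign is Chebyshev's association inequality. Divergent sums of sampling probabilities are the standard sufficient condition for the best sampled value in random search to converge (Solis and Wets 1981, Noonan and Zhigljavsky 2022). Our treatment of relative error adapts the blow-up argument mentioned above. Perturbed Bayes maps are studied by Ionides et al. (2015). Concentration under vanishing perturbations is proved, for statistical models and under different hypotheses, by Gerber and Douc (2022) and Chen et al. (2024). Our perturbation proof uses the Feynman–Kac path representation familiar from that literature.

Section 2 fixes the notation. Section 3 describes the recursion, states the results, and proves them. Section 4 gives the counterexamples, and section 5 concludes.

## 2 PROBLEM FORMULATION

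Let $\mathscr X\subset\mathbb R^n$ be compact, and let $H:\mathscr X\to[H^l,H^u]$ be a bounded measurable function with a unique maximizer $x^*$. Write $H^*=H(x^*)$.

The models form a measurable family $\{F_\theta:\theta\in\Theta\}$ of probability distributions on $\mathscr X$, where $\Theta\subset\mathbb R^m$ is compact. When $F_\theta$ has a Lebesgue density, we denote it by $f(\cdot;\theta)$. At the optimal parameter $\theta^*\in\Theta$, the model is the point mass at $x^*$. The mean performance of a model is
$$M(\theta)=\int H\,dF_\theta .$$

We use $\pi_k,\tilde\pi_k$ for distributions of the parameter and $b_k,\tilde b_k$ for densities of the solution. For a density $b$, the expression $b(H>h)$ means the probability it gives to $\{x:H(x)>h\}$. The question is whether
$$\lim_{k\to\infty}\mathbb E_{b_k}[H]=H^*. \tag{1}$$

## 3 POPULATION MODEL-BASED OPTIMIZATION

### 3.1 Framework

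As in the theorems of Chen and Zhou (2013a), we work with exact distributions and not with their Monte Carlo approximations. Fix a prior $\pi_0$, a probability density $\varphi$ on $\mathbb R$, and constants $\rho\in(0,1)$ and $\varepsilon>0$. Iteration $k\ge1$ has three steps.

1. **Evolution.** Obtain $\tilde\pi_{k-1}$ from $\pi_{k-1}$, either by a random perturbation $\theta_{k-1}\to\theta_k$, or by minimizing the Kullback–Leibler divergence $D_{KL}(\pi_{k-1}\|g(\cdot;\lambda))$ over a parametric family. The sampling density is $\tilde b_{k-1}(x)=\int f(x;\theta)\,\tilde\pi_{k-1}(d\theta)$.
2. **Observation.** Let $\gamma_k=\sup\{l:\tilde b_{k-1}(H\ge l)\ge\rho\}$. Put $y_k=\gamma_k$ if $k=1$ or $\gamma_k\ge y_{k-1}+\varepsilon$, and $y_k=y_{k-1}$ otherwise.
3. **Updating.** Reweight the joint law of $(x,\theta)$ by $\varphi(H(x)-y_k)$. The new marginals are
$$b_k(x)\propto\varphi(H(x)-y_k)\,\tilde b_{k-1}(x),\qquad \pi_k(d\theta)\propto L_k(\theta)\,\tilde\pi_{k-1}(d\theta), \tag{2}$$
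where $L_k(\theta)=\int\varphi(H-y_k)\,dF_\theta$.

In step 2 we index the quantile by the density sampled at iteration $k$, as Chen and Zhou's two algorithms do.

### 3.2 Convergence Analysis

The following are the hypotheses of Theorem 1 of Chen and Zhou (2013a), with their numbering.

**Assumption 1** The density $\varphi$ vanishes outside $[0,H^u-H^l]$. On that interval it is positive, continuous, and strictly increasing.

**Assumption 2** Every level set $\{H\ge h\}$ with $h<H^*$ has positive Lebesgue measure.

**Assumption 3** For each $k$, and for $\tilde\pi_k$-almost every $\theta$, the model has a density with $f(x;\theta)>0$ for all $x\in\mathscr X$.

**Assumption 4** With $c_k=\mathbb E_{b_k}[H]-\mathbb E_{\tilde b_k}[H]$, we have $\lim_{k\to\infty}\sum_{i=1}^k c_i<\infty$.

**Assumption 5** $\tilde b_k(x)-b_k(x)\to0$ for almost every $x$.

Assumptions 1–3 make the recursion well defined. Indeed, $\tilde b_{k-1}(H\ge l)\to0$ as $l\uparrow H^*$, because $\{x^*\}$ is a null set. Hence $H^l\le y_k<H^*$, and $L_k>0$ almost surely under $\tilde\pi_{k-1}$.

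Each change of $y_k$ is an increase of at least $\varepsilon$, so $y_k$ equals a constant $y<H^*$ from some index $K$ on. Define $w(h)=\varphi(h-y)$ on $[H^l,H^*]$. This function is nondecreasing, and it is positive and strictly increasing on $[y,H^*]$. For $k\ge K$,
$$b_{k+1}(x)=\frac{w(H(x))\,\tilde b_k(x)}{Z_k},\qquad 0<Z_k=\mathbb E_{\tilde b_k}[w(H)]\le w(H^*). \tag{3}$$

Section 4 shows that Assumptions 1–5 do not imply (1). The following theorem identifies exactly what is missing.

**Theorem 1** *Under Assumptions 1–4, the limit $\ell=\lim_k\mathbb E_{b_k}[H]$ exists. The series $\sum_k\tilde b_k(H>h)$ converges for $h>\ell$ and diverges for $h<\ell$. In particular, (1) holds if and only if*
$$\sum_k\tilde b_k(H>h)=\infty\qquad\text{for every }h<H^*. \tag{4}$$

Either of the next two assumptions supplies (4).

**Assumption A** For every $\theta\ne\theta^*$ the model has a density. For each $x$, the map $\theta\mapsto f(x;\theta)$ is positive and lower semicontinuous on $\Theta\setminus\{\theta^*\}$. Moreover, $M(\theta)\to H^*$ as $\theta\to\theta^*$.

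**Assumption B** $\liminf_k\tilde b_k(x)/b_k(x)\ge1$ for almost every $x$ with $H(x)>y$.

Assumption A strengthens Assumption 3 so that the family can degenerate only at the optimum. Its last clause holds if $H$ is continuous at $x^*$ and the family is weakly continuous at $\theta^*$. Assumption B is a one-sided, relative-error version of Assumption 5. Its denominator is positive by Assumptions 1 and 3.

**Theorem 2** *Under Assumptions 1–4 and either Assumption A or Assumption B, (1) holds.*

Chen and Zhou's second theorem concerns perturbations. It replaces Assumptions 4 and 5 by their Assumptions 6–8, which require the following:

- The noise is uniform on $[-\delta\alpha^k,\delta\alpha^k]^m$, with $\delta\ge0$ and $0\le\alpha<\varphi(0)/\varphi(H^u-y)$.
- Each $\pi_k$ has a continuous density that is differentiable in the interior of $\Theta$.
- The density of $\pi_0$ has a bounded gradient there.

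These conditions do not ensure that the search can reach $\theta^*$. We use the following ones instead.

**Assumption C** The evolution is a Markov perturbation on $\Theta$ with $\|\theta_k-\theta_{k-1}\|_\infty\le\delta_k$ for constants satisfying $\sum_k\delta_k<\infty$. At every iteration, from every point, and for every $r>0$, a step shorter than $r$ has positive probability.

**Assumption D** Every neighborhood of $\theta^*$ has positive probability under $\pi_0$. For sequences in $\Theta$, $M(\theta^j)\to H^*$ if and only if $\theta^j\to\theta^*$.

Chen and Zhou specify no rule at the boundary of $\Theta$. Their uniform noise satisfies Assumption C for every $\alpha\in[0,1)$ if, for instance, steps that leave $\Theta$ are rejected. The second part of Assumption D holds, by compactness, if $H$ is continuous, the family is weakly continuous, and only $\theta^*$ gives the point mass at $x^*$.

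**Theorem 3** *Under Assumptions 1–3, C and D, (1) holds.*

### 3.3 Proofs

**Proof of Theorem 1.** Put $\mu_k=\mathbb E_{\tilde b_k}[H]$. Since $H-\mu_k$ has mean zero under $\tilde b_k$, equation (3) gives, for $k\ge K$,
$$d_k:=\mathbb E_{b_{k+1}}[H]-\mu_k=\frac1{Z_k}\,\mathbb E_{\tilde b_k}\Big[(H-\mu_k)\big(w(H)-w(\mu_k)\big)\Big]. \tag{5}$$
The integrand is nonnegative because $w$ is nondecreasing. Also $d_k=\mu_{k+1}-\mu_k+c_{k+1}$, so
$$\sum_{k=K}^{j-1}d_k=\mu_j-\mu_K+\sum_{k=K+1}^{j}c_k .$$
The right side is bounded above, so $\sum_k d_k<\infty$. The left side is nonnegative, so the limit in Assumption 4 is not $-\infty$. Hence $\mu_j$ converges to some $\ell$, and so does $\mathbb E_{b_{j+1}}[H]=\mu_j+d_j$. By (3), $b_{j+1}$ is carried by $\{H\ge y\}$, so $\ell\ge y$.

Let $\ell<h<H^*$ (for $h\ge H^*$ the series is zero), and choose $h'\in(\ell,h)$. For large $k$ we have $\mu_k\le h'$. Restricting the expectation in (5) to $\{H>h\}$ then gives
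$$d_k\ \ge\ \frac{(h-h')\big(w(h)-w(h')\big)}{w(H^*)}\;\tilde b_k(H>h).$$
The constant is positive, so $\sum_k\tilde b_k(H>h)<\infty$.

For $h<\ell$, the inequality $\mu_k\le h+(H^*-h)\,\tilde b_k(H>h)$ shows that the terms of the series do not tend to zero. ∎

**Proof of Theorem 2.** By Assumption 2, the set $\{H>h\}$ has positive measure for every $h<H^*$.

Suppose Assumption A holds, and fix $h<H^*$. Since $M(\theta)\le h+(H^*-h)F_\theta(H>h)$, we have $F_\theta(H>h)\ge1/2$ on an open neighborhood of $\theta^*$. On the compact complement of that neighborhood, $F_\theta(H>h)$ is positive, and it is lower semicontinuous by Fatou's lemma. Thus
$$\tilde b_k(H>h)\ge\inf_{\theta\in\Theta}F_\theta(H>h)>0$$
for all $k$, which gives (4).

Suppose instead that Assumption B holds and that $\ell<h<H^*$. By Theorem 1, $\sum_k\tilde b_k(H>h)<\infty$. Since $Z_k\le w(h)+w(H^*)\,\tilde b_k(H>h)$, it follows that $\limsup_kZ_k\le w(h)$. For almost every $x$ with $H(x)>h$, equation (3) yields
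$$\liminf_k\frac{\tilde b_{k+1}(x)}{\tilde b_k(x)}=\liminf_k\frac{\tilde b_{k+1}(x)}{b_{k+1}(x)}\cdot\frac{w(H(x))}{Z_k}\ge\frac{w(H(x))}{w(h)}>1 .$$
So $\sum_k\tilde b_k(x)=\infty$ for these $x$. Integrating over $\{H>h\}$ gives a contradiction. ∎

**Proof of Theorem 3.** Let $U(r)=\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\le r\}$. The prior gives positive mass to $U(r)$ for every $r>0$. Perturbation preserves this property by Assumption C, and updating preserves it because $L_k>0$ almost surely. So every $\tilde\pi_k$ has it.

For $k\ge K$, the function $L_k$ equals $L(\theta)=\int w(H)\,dF_\theta\le w(H^*)$. By Assumption 1 and boundedness, each of the statements $L(\theta^j)\to w(H^*)$ and $M(\theta^j)\to H^*$ is equivalent to $F_{\theta^j}(H>h)\to1$ for all $h<H^*$. By Assumption D, therefore, $L(\theta^j)\to w(H^*)$ exactly when $\theta^j\to\theta^*$.

Fix $r>0$. It follows that there are $0\le a<a'<w(H^*)$ and $r'\in(0,r)$ such that
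$$L\le a\ \text{ outside }U(r),\qquad L\ge a'\ \text{ on }U(2r').$$
Choose $N\ge K$ with $\sum_{j>N}\delta_j\le r'$. Draw $\theta_N\sim\tilde\pi_{N-1}$, and generate $\theta_{N+1},\theta_{N+2},\dots$ by the perturbations alone. Induction on (2) gives, for $k\ge N$ and measurable $S\subset\Theta$,
$$\tilde\pi_k(S)=\frac{\mathbb E[W_k\,\mathbb I_{\{\theta_{k+1}\in S\}}]}{\mathbb E[W_k]},\qquad W_k=\prod_{j=N}^kL(\theta_j).$$
Every path has diameter at most $r'$. A path that ends outside $U(2r)$ thus never meets $U(r)$, and a path that starts in $U(r')$ stays in $U(2r')$. Hence
$$\tilde\pi_k\big(\Theta\setminus U(2r)\big)\le\frac{(a/a')^{k-N+1}}{\tilde\pi_{N-1}(U(r'))}\longrightarrow0 .$$
Since $r$ is arbitrary, $\mu_k=\int M\,d\tilde\pi_k\to H^*$. Identity (5), which needs only Assumptions 1–3, gives $\mu_k\le\mathbb E_{b_{k+1}}[H]\le H^*$. This proves (1). ∎

## 4 COUNTEREXAMPLES

In this section we refute both printed theorems with one test problem. Take $\mathscr X=[-1,2]$, $\Theta=[0,1]$, $\rho=0.1$, any $\varepsilon>0$, and $\varphi(t)=(1+t)/4$ on $[0,2]$. With $s=\theta(1-\theta)^2/4\le1/27$, define
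$$H(x)=\begin{cases}x,&-1\le x<0,\\0,&0\le x\le1,\\x-1,&1<x\le2,\end{cases}\qquad
f_0(x;\theta)=\begin{cases}s+\mathbb I_{\{x>\theta-1\}},&-1\le x<0,\\ \theta-3s,&0\le x\le1,\\2s,&1<x\le2.\end{cases}$$
Then $x^*=2$, $H^*=H^u=1$, $H^l=-1$, and $f_0(\cdot;\theta)$ is a probability density.

Put $\eta=e^{-10}$ and $\beta=\max\{1-\theta/\eta,0\}$. For $\theta>0$ let
$$f(x;\theta)=(1-\beta)f_0(x;\theta)+\frac{\beta}{\theta}\,\mathbb I_{\{x>2-\theta\}},$$
and let the model at $\theta^*=0$ be the point mass at $2$. The objective is continuous, the family is weakly continuous on $\Theta$, and $f(x;\theta)>0$ for all $x$ when $0<\theta<1$. Assumptions 1 and 2 hold. Assumption 3 holds whenever each $\tilde\pi_k$ has a density, as it will below.

Let $v(x)=4\varphi(H(x))=(1+H(x))\mathbb I_{\{x\ge0\}}$ and $V(\theta)=\int v\,dF_\theta$. Under $f_0$, direct integration gives
$$\mathbb E[v]=\theta,\qquad P(H\ge0)=\theta-s,\qquad P(H>0)=2s,\qquad \mathbb E|H|=\tfrac12(1-\theta)^2+\tfrac32s .$$
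The second mixture component lies in $(1,2]$ and is present only when $\theta<\eta$. Therefore
$$\theta\le V(\theta)\le\theta+2\,\mathbb I_{\{\theta<\eta\}},\qquad \int|H|\,dF_\theta\le(1-\theta)^2+\mathbb I_{\{\theta<\eta\}}, \tag{6}$$
$$F_\theta(H\ge0)\ge\tfrac34\theta,\qquad F_\theta(H>0)\le\tfrac2{27}+\mathbb I_{\{\theta<\eta\}}. \tag{7}$$

**Proposition 1** *For this problem, run PMO from the uniform prior, with projection onto the exponential family $g(\theta;\lambda)=\lambda\theta^{\lambda-1}$, $\lambda>0$. Then Assumptions 1–5 hold, but $\mathbb E_{b_k}[H]\to0<H^*$.*

**Proof.** Write $\tilde\pi_k=g(\cdot;\lambda_k)$. The projection maximizes $\log\lambda+(\lambda-1)\mathbb E_{\pi_k}[\log\theta]$, so $1/\lambda_k=\mathbb E_{\pi_k}[-\log\theta]$. In particular, $\lambda_0=1$. We show by induction that $y_k=0$ and $\lambda_k\ge1+k/2$ for $k\ge1$.

Let $\lambda=\lambda_{k-1}\ge1$. Under $g(\cdot;\lambda)$, the mean of $\theta$ is $\lambda/(\lambda+1)\ge1/2$, and $P(\theta<\eta)=e^{-10\lambda}$. By (7),
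$$\tilde b_{k-1}(H>0)\le\tfrac2{27}+e^{-10}<\rho<\tfrac38\le\tilde b_{k-1}(H\ge0).$$
Thus $\gamma_k=y_k=0$, and $\pi_k$ has density proportional to $V(\theta)g(\theta;\lambda)$. Under $g(\cdot;\lambda)$, the variable $-\log\theta$ is exponential with rate $\lambda$. So (6) gives
$$\frac1{\lambda_k}\le\frac{\lambda+1}{\lambda}\left[\frac{\lambda}{(\lambda+1)^2}+2\Big(10+\frac1\lambda\Big)e^{-10\lambda}\right]\le\frac1{\lambda+1}+44e^{-10\lambda}\le\frac1{\lambda+1/2}.$$
The last step uses $44(2\lambda+1)(\lambda+1)\le e^{7}e^{3\lambda}\le e^{10\lambda}$. This completes the induction.

By (6) again,
$$\mathbb E_{\tilde b_k}|H|\le\frac2{(\lambda_k+1)(\lambda_k+2)}+e^{-10\lambda_k}=O(k^{-2}),\qquad b_{k+1}=\frac{v\,\tilde b_k}{\int V\,d\tilde\pi_k}\le4\tilde b_k .$$
Hence $\mathbb E_{b_k}|H|=O(k^{-2})$ as well. This proves Assumption 4, with absolute convergence, and shows that $\mathbb E_{b_k}[H]\to0$.

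Finally, fix $x<2$. As a function of $\theta$, $f(x;\theta)$ is bounded by $2+1/(2-x)$, and it tends to $\mathbb I_{[0,1]}(x)$ as $\theta\to1$. Since $\tilde\pi_k$ concentrates at $1$, we get $\tilde b_k(x)\to\mathbb I_{[0,1]}(x)$. Also $\int V\,d\tilde\pi_k\to1$ and $v=1$ on $[0,1]$, so $b_k(x)$ has the same limit. This proves Assumption 5. ∎

The failure occurs although the prior has full support and the projection family can concentrate at $\theta^*$ (let $\lambda\to0$). The sampling probability of $\{H>0\}$ is $O(k^{-2})$, and additive error bounds allow the projection to keep discarding the gain on such a small set.

The family also meets every requirement of Assumption A except positivity at the single parameter $\theta=1$. Requiring positivity there, without semicontinuity, would not rescue the printed theorem. Replacing $F_1$ by the uniform distribution on $\mathscr X$ changes none of the iterates.

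**Proposition 2** *For the same problem, run PMO with perturbation size $\delta=0$, from the prior density $24\max\{\theta-1/2,0\}^2$. Then Assumptions 1–3 and 6–8 of Chen and Zhou (2013a) hold, but $\mathbb E_{b_k}[H]\le8/27$ for all $k\ge1$.*

**Proof.** All the parameter distributions are carried by $[1/2,1]$. So $y_k=0$ by (7), and $V(\theta)=\theta$ on their support. Thus $\pi_k$ has a continuously differentiable density proportional to $\theta^k\max\{\theta-1/2,0\}^2$, which verifies Assumptions 7 and 8. Assumption 6 permits $\delta=0$. As before, $b_k\le4\tilde b_{k-1}$, and (7) gives $\mathbb E_{b_k}[H]\le b_k(H>0)\le8/27$. ∎

This second failure is milder than the first. It shows only that a condition connecting the prior to $\theta^*$ has to be stated.

## 5 CONCLUSION

The two convergence theorems of Chen and Zhou (2013a) do not hold as printed. Under Assumptions 1–4, telescoping one covariance identity determines the limit of the expected objective value in the idealized PMO recursion, and shows that the limit is optimal exactly when (4) holds. Adding either Assumption A or Assumption B recovers the original conclusion. For perturbations, a comparison of path weights gives the same conclusion under Assumptions 1–3, C and D. We make no claim about the finite-sample algorithms.
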